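\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Uin}{U^{\mathrm{in}}}
\newcommand{\Ulay}{U^{\mathrm{lay}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Constrained overdamped Langevin dynamics solves Coulomb multimarginal optimal transport in a time independent of the number of electrons}
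\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alfonsi, Coyaud and Ehrlacher proposed to compute the energy of $M$ strictly correlated electrons by running a Langevin dynamics on $K$ configurations coupled through $N$ moment constraints. The problem that this dynamics minimizes is not convex, so the curse of dimensionality might reappear in the running time. We prove that it does not, for extended systems in $\R^3$ whose density is Lipschitz and bounded above and below on a large convex body. For an explicit regularization of the cost and an explicit family of $O_\varepsilon(M)$ test functions, the dynamics followed by a rounding step produces a transport plan with the exact marginals whose Coulomb cost is within $O(\varepsilon)$ per electron of the minimum. The number $K$, the temperature and the running time depend on $\varepsilon$ but \emph{not on $M$}. The proof uses no mixing estimate for the whole system. It shows that a configuration which cannot be improved inside cubes of a fixed size yields an almost optimal plan, and that each improvable cube forces the dynamics to dissipate entropy.
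\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

When the repulsion between electrons dominates their kinetic energy, the universal functional of Density Functional Theory reduces to an optimal transport problem with one marginal per electron \cite{Seidl,BDG,CFK}. Let $\rho$ be a density on $\R^3$ of mass $M\in\N^*$, let $\mu=\rho/M$, and let $\Pi(\mu;M)$ be the set of probability measures on $(\R^3)^M$ whose marginals all equal $\mu$. The Strictly Correlated Electrons energy is
\begin{equation}\label{eq:OT}
I(\mu)=\min_{\pi\in\Pi(\mu;M)}\int c\,d\pi,\qquad c(x_1,\dots,x_M)=\sum_{m<m'}\frac1{|x_m-x_{m'}|}.
\end{equation}
Its leading part is the explicit Hartree energy $D(\rho)=\frac12\iint\frac{\rho(x)\rho(y)}{|x-y|}\,dx\,dy$. Indeed, the Lieb--Oxford inequality \cite{LO} and the trial plan $\mu^{\otimes M}$ give
\begin{equation}\label{eq:LO}
-1.68\int\rho^{4/3}\le I(\mu)-D(\rho)\le0 .
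\end{equation}
The quantity to be computed is the difference $I(\mu)-D(\rho)$, the exchange-correlation energy. For a bounded density, a numerical method is therefore informative only if its error is a small multiple of $M$.

\medskip

On a grid, \eqref{eq:OT} has exponentially many unknowns. General purpose solvers have a cost exponential in $M$ \cite{Aug}, and the problem is NP-hard for some closely related pair interactions \cite{ABA}. Methods designed for the Coulomb cost include entropic regularization \cite{BCN}, semidefinite relaxation \cite{KY} and genetic column generation \cite{FSV}.

We study the method of Alfonsi, Coyaud and Ehrlacher \cite{ACE}. It starts from the Moment Constrained Optimal Transport (MCOT) relaxation of \cite{ACEL}, which prescribes only the integrals of $N$ test functions against the marginal. The plan is sought as an average of $K$ Dirac masses on $(\R^3)^M$, called \emph{particles}, and these move by an overdamped Langevin dynamics on the manifold defined by the constraints. In the three-dimensional tests of \cite{ACE}, the cost settles after a comparable number of iterations for $M=10$ and for $M=100$. The theory in \cite{ACE} concerns particles with adjustable weights: any two feasible points are joined by a path along which the cost is monotone. It gives no running time, and it does not cover the fixed weights used in dimension three.

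This leaves open whether the method avoids the curse of dimensionality or only moves it from the number of unknowns to the running time. The theory of simulated annealing \cite{HKS} gives times that are exponential in the height of the energy barriers, for which no bound uniform in $M$ is known. The recent study of MCOT in \cite{DNP} is static and keeps $M$ fixed. The convergence rates for constrained Langevin dynamics in \cite{Ass,CLP} rest on convexity, on a logarithmic Sobolev inequality or on a high temperature. The functional inequalities of \cite{BM,GLNW} are uniform in the size of a Coulomb gas, but they concern unconstrained gases in the weakly coupled mean-field regime.

\medskip

Our first contribution, stated in Section~\ref{sec:static}, is a passage from local to global optimality for the fixed-weight problem which is uniform in $M$. We construct $N=O_\varepsilon(M)$ test functions and a procedure that rounds any feasible configuration to an element of $\Pi(\mu;M)$. The excess Coulomb cost of this plan is controlled, up to $O(\varepsilon M)$, by the number of cubes of a fixed size inside which the configuration can be improved. The number $K$ of particles does not depend on $M$.

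Our second and main contribution, stated in Section~\ref{sec:dynamic}, is that the constrained Langevin dynamics removes almost all of these cubes in a \textbf{time independent of $M$}. It thus solves \eqref{eq:OT} up to $O(\varepsilon M)$ with
\[
K\le\varepsilon^{-\gamma},\qquad N\le\varepsilon^{-\gamma}M,\qquad\text{running time}\le\exp(\varepsilon^{-\gamma}),
\]
for a universal constant $\gamma$. To our knowledge, this is the first convergence guarantee for the method of \cite{ACE} that is free from the curse of dimensionality. The density may vary on the scale of the distance between electrons, as it does in a solid. The asymptotic formulas for slowly varying densities \cite{CP,LLS} then do not determine $I(\mu)$ to this accuracy. The proofs are given in Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\medskip

We borrow three ideas. The principle that a bound on entropy dissipation forces local equilibrium goes back to \cite{Holley,GPV}, and was developed for optimization by slowly mixing chains in \cite{LMRRW}. Our gluing lemma is a version of the screening constructions of \cite{ACO,SS,RS}. Upper bounds on the exchange-correlation energy through independent subsystems are used in \cite{CP,LLS}. The new difficulty comes from the hard constraints. Their number grows with $M$, they couple all the particles, and they could make the manifold singular or forbid local rearrangements. We resolve this by choosing the test functions so that the prescribed moments are half-integers, and so that a small fraction of the electrons stays free to travel.

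\medskip

The result concerns the continuous-time dynamics at positive temperature, with our test functions. We do not analyze its time discretization, the polynomial test functions of \cite{ACE}, or the noiseless variant favoured by the experiments there. The exponent $\gamma$ that we obtain is far too large to guide computations. The point of the theorem is the dependence on $M$.

\section{A fixed-weight MCOT particle problem for many electrons}\label{sec:static}

This section introduces the particle problem and states our first result, on its locally optimal configurations.

\subsection{Marginals, cost and test functions}\label{sec:setting}

\paragraph{Marginals.} Fix $a\in(0,1]$. We assume that there is a compact convex set $\Omega\subset\R^3$, containing a ball of radius $L\ge1$, such that
\begin{equation}\label{eq:class}
\rho=0\text{ outside }\Omega,\qquad a\le\rho\le1\text{ on }\Omega,\qquad|\rho(x)-\rho(y)|\le a^{-1}|x-y|\text{ on }\Omega.
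\end{equation}
The bound $\rho\le1$ fixes the unit of length. Throughout, $C$ denotes positive constants that depend only on $a$, and $\rho(A)=\int_A\rho$. We have $M\le|\Omega|\le M/a$. Let $\bB(x,s)$ be the ball of centre $x$ and radius $s$. Comparing $\Omega$ with its dilates about the centre of the inscribed ball gives
\begin{equation}\label{eq:convex}
|\Omega+\bB(0,s)|\le(1+s/L)^3|\Omega|,\qquad|\{x\in\Omega:\dist(x,\Omega^c)\le s\}|\le3s|\Omega|/L .
\end{equation}

\paragraph{Parameters.} The accuracy $\varepsilon$ is the inverse of an integer, and is always assumed to be smaller than a suitable $\varepsilon_0(a)>0$. We set
\begin{equation}\label{eq:param}
h=\varepsilon^6,\qquad B=\varepsilon^{-126},\qquad\eta=B^{-1},\qquad K=B^{400},\qquad\text{and we assume }L\ge K .
\end{equation}
These exponents have not been optimized.

\paragraph{Cost.} Let $\theta(x)=\varepsilon^{-3}\theta_1(x/\varepsilon)$, where $\theta_1$ is a fixed smooth radial probability density supported in the unit ball. Thus $D(\theta)=D(\theta_1)/\varepsilon$. By Newton's theorem, $w=\theta*\theta*|\cdot|^{-1}$ satisfies $0\le w(x)\le1/|x|$, and $w(x)=1/|x|$ for $|x|\ge2\varepsilon$. For $X=(x_1,\dots,x_M)$ we write $\nu_X=\sum_m\delta_{x_m}$ and
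\begin{equation}\label{eq:E}
\cE(X)=D\big(\theta*(\nu_X-\rho)\big)=\sum_{m<m'}w(x_m-x_{m'})-\sum_m(w*\rho)(x_m)+MD(\theta)+D(\theta*\rho).
\end{equation}
To confine the electrons we use $\kappa=\theta*(\dist(\cdot,\Omega)-1)_+$, which vanishes within distance $1/2$ of $\Omega$. The cost that drives the dynamics is
\[
c_\varepsilon(X)=\cE(X)+\sum_m\kappa(x_m).
\]
It differs from the regularized Coulomb cost $\sum_{m<m'}w(x_m-x_{m'})$ by terms whose integral is the same for all $\pi\in\Pi(\mu;M)$.

\paragraph{Test functions.} We partition $\R^3$ into the \emph{cells} $Q_j=hj+[0,h)^3$, $j\in\Z^3$, with centres $z_j$ and masses $\rho_j=\rho(Q_j)$. Let $J=\{j:Q_j\subset\Omega\}$ and $N=\#J\le C\varepsilon^{-18}M$. Let $f$ be the smooth function equal to $1$ on $[0,1-\eta]$, equal to $0$ on $[1,\infty)$, and such that
\[
f(1-\eta+\eta t)=\Big(1+\exp\big(\tfrac1{1-t}-\tfrac1t\big)\Big)^{-1},\qquad0<t<1 .
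\]
It satisfies $-f'\ge4\min(f,1-f)$. With $|\cdot|_p$ the $\ell^p$ norm on $\R^3$ and $p=2B$, we set
\[
\phi_j(x)=f\big(|x-z_j|_p/s_j\big),\qquad j\in J,\qquad(1-2\eta)\tfrac h2\le s_j\le(1-\eta)\tfrac h2 .
\]
This smooth function equals $1$ on the cube of centre $z_j$ and side $(1-4\eta)h$. It vanishes outside the concentric cube of side $(1-\eta)h$. As $s_j$ runs through its interval, $K\int\phi_j\rho$ increases continuously by at least $K\eta h^3/C\ge1$. We may therefore choose $s_j$ so that
\[
m_j:=K\int\phi_j\rho=n_j-\tfrac12\qquad\text{with }n_j\in\N^* .
\]
Since $a\le\rho\le1$ on $Q_j$, we have
\begin{equation}\label{eq:nj}
(1-C\eta)K\rho_j\le n_j\le(1-a\eta/2)K\rho_j\le K\rho_j-2 .
\end{equation}

\paragraph{The particle problem.} A \emph{configuration} is a list $Y=(X^1,\dots,X^K)$ of particles $X^k=(x^k_1,\dots,x^k_M)$, and the $KM$ points $x^k_m$ are its \emph{electrons}. The moment constraints $\frac1{KM}\sum_{k,m}\phi_j(x^k_m)=\int\phi_j\,d\mu$ define the set
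\[
\cM=\{Y:\Gamma_j(Y)=0\text{ for all }j\in J\},\qquad\Gamma_j(Y)=\sum_{k,m}\phi_j(x_m^k)-m_j .
\]
The fixed-weight particle problem of \cite{ACE}, for our cost and test functions, is
\begin{equation}\label{eq:particle}
\min_{Y\in\cM}V(Y),\qquad V(Y)=\sum_{k=1}^Kc_\varepsilon(X^k).
\end{equation}

Let $o_j$ be the number of electrons of $Y\in\cM$ in $Q_j$. Since $\phi_j\le1$, we have $o_j\ge n_j$ for $j\in J$. Since $m_j$ is a half-integer, $\sum_{k,m}\min(\phi_j,1-\phi_j)(x^k_m)\ge\frac12$. The gradient of $|\cdot|_p$ has length at least $3^{-1/2}$, so $|\nabla\phi_j|\ge\min(\phi_j,1-\phi_j)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:nondeg}
|\nabla\Gamma_j(Y)|\ge\frac1{2\sqrt{o_j}} .
\end{equation}
The vectors $\nabla\Gamma_j(Y)$ are mutually orthogonal, because they involve different electrons. Hence $\cM$ is a smooth submanifold of $\R^{3KM}$, with no singular point.

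\subsection{Properties of the locally optimal configurations}

The electric field of a compactly supported finite measure $\nu$ is
\[
E_\nu=-\frac1{4\pi}\nabla\big(|\cdot|^{-1}*\theta*(\nu-\rho)\big),\qquad\dv E_\nu=\theta*(\nu-\rho).
\]
For a vector field $F$ we write $\|F\|_A^2=2\pi\int_A|F|^2$ and $\|F\|=\|F\|_{\R^3}$. Given $Y$, we put $\nu_k=\nu_{X^k}$ and $E_k=E_{\nu_k}$, so that $\cE(X^k)=\|E_k\|^2$. A \emph{lattice cube} is a set $z+[0,R)^3$ with $z\in\Z^3$ and $R\in\N^*$. We define
\[
\overline\cE(Y)=\frac1K\sum_k\|E_k\|^2,\qquad\cE_B(Y)=\frac1K\sum_k\sum_{Q}\min\big(\|E_k\|_Q^2,B\big),
\]
where $Q$ runs over the lattice cubes of side $1$ contained in $\Omega$. Our estimate of $I(\mu)$ is
\[
\widehat I(Y)=D(\rho)-MD(\theta)+\cE_B(Y).
\]
The cap $B$ prevents rare regions of very high energy from affecting it.

For $A\subset\R^3$, let $A^+=A+[-3,3]^3$. Let $\cU(R)$ be the family of all lattice cubes $U$ of side $R$ such that $U^+\subset\Omega$. For $R=B^{40}$, we call $U\in\cU(R)$ a \emph{defect} of $Y\in\cM$ if both of the following hold:
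\begin{enumerate}[(a)]
\item $\frac1K\sum_k\|E_k\|^2_{U^+}\le B^2R^3$;
\item by moving the electrons that lie in $U$ to other positions in $U$, one can obtain $Y'\in\cM$ with $V(Y')\le V(Y)-1$.
\end{enumerate}
We denote by $\cN(Y)$ the number of defects.

\begin{theorem}\label{thm:static}
Assume \eqref{eq:class} and \eqref{eq:param}. The rounding procedure of Section~\ref{sec:round} associates with every $Y\in\cM$ a plan $\pi_Y\in\Pi(\mu;M)$ such that
\begin{align}
I(\mu)\le\int c\,d\pi_Y&\le\widehat I(Y)+C\varepsilon M+C\varepsilon^2\,\overline\cE(Y),\label{eq:round}\\
\widehat I(Y)&\le I(\mu)+C\varepsilon M+C\varepsilon^2\,\overline\cE(Y)+B\,\cN(Y).\label{eq:local}
\end{align}
\end{theorem}

The rounding involves no optimization. It tiles $\Omega$ by cubes of a fixed size, copies into each cube the electrons of a randomly chosen particle, perturbs them by at most $\varepsilon$, and corrects the marginal by removing and adding electrons at random. To prove \eqref{eq:local}, we transplant into a cube $U$ independent samples of an optimal plan, one for each particle. A thin layer along $\partial U$ is filled so that the transplant is screened from the outside. The law of large numbers and the slack in \eqref{eq:nj} then allow us to restore the constraints exactly.

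\begin{corollary}\label{cor:static}
If $Y\in\cM$ has no defect and $\overline\cE(Y)\le AM/\varepsilon$, then $\int c\,d\pi_Y\le I(\mu)+C(1+A)\varepsilon M$. In particular, every minimizer of \eqref{eq:particle} is rounded to a plan of cost at most $I(\mu)+C\varepsilon M$.
\end{corollary}

The second assertion uses the bound $\min_\cM V\le CKM/\varepsilon$, which follows from Lemma~\ref{lem:init} below. A number of equal-weight particles that is independent of $M$ is thus sufficient, although the number of constraints grows linearly with $M$. The sparse minimizers of \cite{ACEL} use up to $N+2$ weighted particles.

\section{The constrained Langevin process for many electrons}\label{sec:dynamic}

We now define the process and its initial law, and state the main result.

\subsection{Definition}

For a temperature $T>0$, the constrained overdamped Langevin process solves
\begin{equation}\label{eq:sde}
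dY_t=-\nabla V(Y_t)\,dt+\sqrt{2T}\,dW_t+\sum_{j\in J}\nabla\Gamma_j(Y_t)\,d\Lambda_t^j,\qquad Y_t\in\cM,
\end{equation}
where $W$ is a Brownian motion in $\R^{3KM}$ and the $\Lambda^j$ are Lagrange multipliers. This is the process of \cite[Section 3.2.1]{ACE} with noise level $\beta=\sqrt{2T/K}$, observed at time $Kt$. By \eqref{eq:nondeg}, its coefficients are smooth and bounded on $\cM$, so it is defined for all times. Its generator is $T\Delta_\cM-\nabla_\cM V\cdot\nabla_\cM$. It is reversible for the probability measure $G\propto e^{-V/T}\sigma$, where $\sigma$ is the surface measure of $\cM$; see \cite[Section 3.2.3]{LRS}.

\subsection{Initialization procedure}\label{sec:init}

The initial configuration is a stratified sample of $\rho$. It does not use the cost. For $o\in\N$, let
\[
\cS_j(o)=\Big\{y\in Q_j^{\,o}:\sum_i\phi_j(y_i)=m_j\Big\}\quad\text{if }j\in J,\qquad\cS_j(o)=Q_j^{\,o}\quad\text{otherwise}.
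\]
\begin{enumerate}
\item Partition $[0,KM]$ into intervals $I_j$ of length $K\rho_j$. For $i=1,\dots,KM$, draw independently one point with law $\sum_{j:\rho_j>0}|I_j\cap[i-1,i]|\,\rho\un_{Q_j}/\rho_j$.
\item Give the labels $(k,m)$ to these points by a uniformly random bijection.
\item In each cell independently, redraw the positions of its $o_j$ electrons according to the normalized surface measure of $\cS_j(o_j)$, or Lebesgue measure if $j\notin J$.
\end{enumerate}
We have $|o_j-K\rho_j|\le2$, so $o_j\ge n_j$ for $j\in J$ by \eqref{eq:nj}. The last step is therefore possible, and it yields $Y_0\in\cM$.

\subsection{Convergence uniformly in the number of electrons}

\begin{theorem}\label{thm:main}
There is a universal constant $\gamma$, and for each $a\in(0,1]$ there are $C,\varepsilon_0>0$, with the following property. Let $\varepsilon\le\varepsilon_0$ be the inverse of an integer, let $\rho$ satisfy \eqref{eq:class} and \eqref{eq:param}, and let
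\[
0<T\le\varepsilon^{\gamma},\qquad t\ge\exp(\varepsilon^{-\gamma}/T).
\]
Let $(Y_s)_{s\ge0}$ solve \eqref{eq:sde} with the initialization above, and let $\tau$ be an independent uniform time in $[0,t]$. Then
\[
I(\mu)\le\bE\Big[\int c\,d\pi_{Y_\tau}\Big]\le I(\mu)+C\varepsilon M\qquad\text{and}\qquad\bE\big|\widehat I(Y_\tau)-I(\mu)\big|\le C\varepsilon M .
\]
\end{theorem}

The idea of the proof is as follows. Freeze the electrons outside a defect $U$. Condition (a) forces $U$ to be nearly neutral. By \eqref{eq:nj}, it then contains more electrons than the constraints require. One spare electron is enough to connect all the feasible arrangements inside $U$, as the empty square does in a sliding puzzle. These arrangements form a manifold whose size and curvature do not depend on $M$. A defect can therefore be likely only if entropy is being dissipated in $U$ at a rate that does not depend on $M$. The total entropy available is $O(M)$, so defects cannot keep a positive density for long.

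\begin{remark}
\begin{enumerate}[(i)]
\item The plan $\pi_{Y_\tau}$ has exactly the marginal $\mu$, and $c$ is the singular Coulomb cost. The theorem accounts at once for the regularization, the moment relaxation, the finite number of particles, the temperature and the finite time.
\item We do not claim that the law of $Y_t$ is close to $G$. Nor do we claim that $V(Y_t)$ is nearly minimal: our estimates do not exclude that energy accumulates in a very small part of $\Omega$. The estimate $\widehat I$ and the rounding are insensitive to this.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm:static}}\label{sec:proof1}

We first collect some electrostatic estimates and prove a gluing lemma. We then use this lemma at two different scales, to prove \eqref{eq:round} and \eqref{eq:local}.

\subsection{Electric fields}

A field $F\in L^2(\R^3;\R^3)$ is \emph{compatible} with a compactly supported signed measure $\nu$ if $\dv F=\theta*(\nu-\rho)$. The difference $F-E_\nu$ is then divergence free, hence orthogonal to the gradient $E_\nu$. This gives Thomson's principle
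\begin{equation}\label{eq:thomson}
D\big(\theta*(\nu-\rho)\big)=\|E_\nu\|^2\le\|F\|^2 .
\end{equation}
We also use the Neumann problem in a cube $Q$. If $g\in L^2(Q)$ has zero mean, it provides a field $F$, vanishing outside $Q$, such that $\dv F=g\un_Q$ in $\R^3$ and
\begin{equation}\label{eq:neumann}
\|F\|_{L^2}=\sup\Big\{\int_Qg\psi:\ \psi\in H^1(Q),\ \int_Q\psi=0,\ \|\nabla\psi\|_{L^2(Q)}\le1\Big\}.
\end{equation}

\begin{lemma}\label{lem:fields}
Let $F$ be compatible with $\nu\ge0$, and let $U$ be a lattice cube of side at most $R$.
\begin{enumerate}[(i)]
\item For all $x$, $\nu(\bB(x,2\varepsilon))\le C(1+\|F\|_{\bB(x,2)})$.
\item $|\nu(U)-\rho(U)|\le CR\,(R+\|F\|_{(\partial U)^+})$.
\item Suppose that $\nu$ is a sum of Dirac masses, and that some of its points in a set $A$ are moved within their cells. The new measure has a compatible field $F+F'$, where $F'$ vanishes outside $A^+$ and $\|F'\|\le C\varepsilon^3(|A^+|^{1/2}+\|F\|_{A^+})$.
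\item For $x\in U$ there is a field $\Phi_x$, vanishing outside $U^+$, such that $\dv\Phi_x=\theta(\cdot-x)-\un_{U^+}/|U^+|$ and $\|\Phi_x\|\le C\varepsilon^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a compactly supported Lipschitz function $\zeta$,
\[
\int\theta*\zeta\,d\nu=\int(\theta*\zeta)\rho-\int\nabla\zeta\cdot F .
\]
For (i), take a cutoff $\zeta$ equal to $1$ on $\bB(x,1)$ and supported in $\bB(x,2)$. For (ii), take two cutoffs $\zeta_\pm$ with $\theta*\zeta_-\le\un_U\le\theta*\zeta_+$, with bounded gradients, and equal to $\un_U$ at $\ell^\infty$ distance more than $2$ from $\partial U$. Then use $|(\partial U)^+|\le CR^2$.

For (iii), when a point moves from $x$ to $x'$, add the field
\[
y\mapsto-(x'-x)\int_0^1\theta\big(y-x-t(x'-x)\big)\,dt,
\]
whose divergence is $\theta(\cdot-x')-\theta(\cdot-x)$. The sum $F'$ of these fields vanishes outside $A+\bB(0,2\varepsilon)$, and $|F'(y)|\le Ch\varepsilon^{-3}\nu(\bB(y,2\varepsilon))$. We conclude with (i) and an integration in $y$.

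For (iv), use \eqref{eq:neumann}, the scale invariant inequality $\|\psi\|_{L^6}\le C\|\nabla\psi\|_{L^2}$ for functions of zero mean on a cube, and $\|\theta\|_{L^{6/5}}=C\varepsilon^{-1/2}$.
\end{proof}

\subsection{A gluing lemma}

Let $\ell\ge10$ be an integer dividing $R$, with $R\ge4\ell$. For a lattice cube $U$ of side $R$, let $\Uin$ be the concentric cube of side $R-2\ell$, and put
\[
\Ulay=U\setminus\Uin,\qquad\Sigma_U=(\partial U\cup\partial\Uin)^+ .
\]
The layer $\Ulay$ is tiled by cubes of side $\ell$, and $\ell R^2\le|\Ulay|\le6\ell R^2$.

\begin{lemma}\label{lem:glue}
Let $\nu,\nu'\ge0$ have fields $E=E_\nu$ and $E'=E_{\nu'}$, and set $S=R+\|E\|_{\Sigma_U}+\|E'\|_{\Sigma_U}$. There is an explicit function $q$ on $\Ulay$, with $|q|\le C\varepsilon^{-3}S/\ell^2$, such that the measure
\[
\bar\nu=\nu\un_{U^c}+\nu'\un_{\Uin}+(\rho+q)\un_{\Ulay}
\]
satisfies $\bar\nu(U)=\nu(U)$ and has a compatible field $F$ with
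\[
F=E\text{ outside }U^+,\qquad\|F\|_{U^+}\le\|E'\|_U+C\varepsilon^{-3}\sqrt\ell\,S .
\]
\end{lemma}

\begin{proof}
In this proof, distances are measured in the $\ell^\infty$ norm. Let $\zeta=\min(1,\dist(\cdot,U))$ and $\zeta'=(1-\dist(\cdot,\Uin))_+$, and define
\[
g=\theta*\big((\nu-\rho)\un_{U^c}+(\nu'-\rho)\un_{\Uin}\big)-\dv(\zeta E+\zeta'E').
\]
This function vanishes outside the set $\Sigma^1$ of points within distance $1$ of $\partial U\cup\partial\Uin$. On $\Sigma^1$,
\[
|g|\le\theta*\nu+\theta*\nu'+2+C|E|+C|E'| .
\]
Since $\theta*\nu(x)\le C\varepsilon^{-3}\nu(\bB(x,2\varepsilon))$, Lemma~\ref{lem:fields}(i) gives $\|g\|_{L^2}\le C\varepsilon^{-3}S$.

For each cube $Q$ of side $\ell$ in the tiling of $\Ulay$, let $\widetilde Q=\overline Q+[-1,1]^3$. These cubes cover $\Sigma^1$ with bounded overlap. Write $g=\sum_Qg_Q$, where the $g_Q$ are the restrictions of $g$ to disjoint subsets of the sets $\widetilde Q\cap\Sigma^1$. Define
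\[
q=-\ell^{-3}\int g_Q\qquad\text{on }Q .
\]
The set $\Sigma^1$ is contained in twelve slabs of width $2$ parallel to the coordinate planes. Hence $|\widetilde Q\cap\Sigma^1|\le C\ell^2$, and $|q|\le C\ell^{-2}\|g_Q\|_{L^2}$ on $Q$. This proves the bound on $q$.

The function $g_Q+\theta*(q\un_Q)$ is supported in $\widetilde Q$ and has zero mean. Let $F_Q$ be the corresponding field given by \eqref{eq:neumann}. A test function $\psi$ in \eqref{eq:neumann} satisfies $\|\psi\|_{L^2}\le C\ell$. By the one-dimensional trace inequality, on each slab
\[
\int_{\mathrm{slab}\cap\widetilde Q}\psi^2\le C\big(\ell^{-1}\|\psi\|_{L^2}^2+\ell\|\nabla\psi\|_{L^2}^2\big)\le C\ell .
\]
Therefore
\[
\|F_Q\|\le C\sqrt\ell\,\|g_Q\|_{L^2}+C\ell\,\|q\un_Q\|_{L^2}\le C\sqrt\ell\,\|g_Q\|_{L^2},
\]
and $\|\sum_QF_Q\|\le C\sqrt\ell\,\|g\|_{L^2}$ by bounded overlap.

The field $F=\zeta E+\zeta'E'+\sum_QF_Q$ is compatible with $\bar\nu$ and equals $E$ outside $U^+$. Its norm on $U^+$ is as stated, since $\|\zeta E\|_{U^+}\le\|E\|_{\Sigma_U}$ and $\|\zeta'E'\|\le\|E'\|_U$. Finally, $F-E$ has compact support, so its divergence $\theta*(\bar\nu-\nu)$ has zero integral. This gives $\bar\nu(U)=\nu(U)$.
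\end{proof}

We shall use the following counting facts. The family $\cU(R)$ has at most $|\Omega|$ elements. According to the position of their corners modulo $R$, its cubes fall into $R^3$ classes. The cubes of one class are disjoint, and they cover all points of $\Omega$ at distance more than $3R$ from $\Omega^c$. Each point of $\R^3$ lies in at most $R^3$ of the sets $U$, at most $CR^3$ of the sets $U^+$, and at most $CR^2$ of the sets $\Sigma_U$.

\subsection{The rounding procedure and the proof of \eqref{eq:round}}\label{sec:round}

In this subsection $R=\varepsilon^{-40}$ and $\ell=\varepsilon^{-24}$, so that $B=\varepsilon^{-6}R^3$. Fix $Y\in\cM$.

\paragraph{Step 1: choice of the cubes.} In each cell $Q_j$, $j\in J$, call \emph{bound} the $n_j$ electrons with the smallest labels. All other electrons are \emph{free}. By \eqref{eq:nj} and \eqref{eq:convex}, there are at most $C\eta KM$ free electrons. We say that $k$ is \emph{clean} for $U\in\cU(R)$ if
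\[
\|E_k\|_U^2\le\varepsilon^{-6}R^3,\qquad\|E_k\|^2_{\Sigma_U}\le\varepsilon^{-6}R^2,\qquad X^k\text{ has no free electron in }U .
\]
Let $p_U$ be the proportion of indices $k$ that are not clean for $U$. Markov's inequality and the counting facts give
\[
\sum_{U\in\cU(R)}p_U\le C\varepsilon^6\,\overline\cE(Y)+C\eta R^3M=C\varepsilon^6\big(\overline\cE(Y)+M\big).
\]
Discard the cubes with $p_U>\varepsilon^2$, and select the first class in which the fewest cubes are discarded. The discarded cubes of this class have total volume at most $C\varepsilon^4(\overline\cE(Y)+M)$. Let $\mathcal T$ be the set of its remaining cubes, and let $n=\sum_{U\in\mathcal T}\lfloor\rho(U)\rfloor$. By \eqref{eq:convex} and $\#\mathcal T\le|\Omega|/R^3$,
\begin{equation}\label{eq:missing}
0\le M-n\le C\varepsilon^4\big(\overline\cE(Y)+M\big).
\end{equation}

\paragraph{Step 2: independent samples.} Independently for each $U\in\mathcal T$, choose a clean index $k$ uniformly at random. Apply Lemma~\ref{lem:glue} with $\nu=\rho$, whose field is zero, and $\nu'=\nu_k$. Here $S\le2\varepsilon^{-43}$, so
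\[
|q|\le C\varepsilon^2,\qquad\|F\|\le\|E_k\|_U+C\varepsilon^2R^{3/2}.
\]
The positive measure $(\rho+q)\un_{\Ulay}$ has mass $b=\rho(U)-\nu_k(\Uin)\le C\ell R^2$. Let $\xi_U$ be the sum of $\nu_k\un_{\Uin}$ and of Dirac masses at $\lfloor b\rfloor$ independent points with law $(\rho+q)\un_{\Ulay}/b$. It has exactly $\lfloor\rho(U)\rfloor$ points.

Consider the Hilbert norm $\lambda\mapsto D(\theta*\lambda)^{1/2}$. Given $k$, the measure $\xi_U-\rho\un_U$ is the sum of three terms. The first is $\bar\nu-\rho$, of norm at most $\|F\|$ by \eqref{eq:thomson}. The second is a sum of independent centred terms, of mean square norm at most $bD(\theta)\le C\varepsilon^{15}R^3$. The third comes from rounding $b$, and has norm at most $D(\theta)^{1/2}$. Using $(x+y)^2\le(1+\varepsilon^2)x^2+2\varepsilon^{-2}y^2$ and $p_U\le\varepsilon^2$, we obtain
\[
\bE\,D\big(\theta*(\xi_U-\rho\un_U)\big)\le\frac{1+C\varepsilon^2}K\sum_{k\text{ clean for }U}\|E_k\|_U^2+C\varepsilon^2R^3 .
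\]
For a clean $k$, the cap $B$ is inactive on every unit cube of $U$. Therefore
\begin{equation}\label{eq:var}
\sum_{U\in\mathcal T}\bE\,D\big(\theta*(\xi_U-\rho\un_U)\big)\le\cE_B(Y)+C\varepsilon^2\big(\overline\cE(Y)+M\big).
\end{equation}

\paragraph{Step 3: smoothing.} Add to each of the $n$ points of $\xi=\sum_U\xi_U$ an independent vector with law $\theta$. The resulting random points have one-body density $\rho'=\theta*\bE\xi$. Their mean Coulomb cost is $\bE D(\theta*\xi)-nD(\theta)$, which we write as $D(\rho')+\Xi$. By independence,
\[
\Xi=\sum_{U\in\mathcal T}\bE\,D\big(\theta*(\xi_U-\bE\xi_U)\big)-nD(\theta).
\]
A variance is at most the second moment about any fixed point. So \eqref{eq:missing}, \eqref{eq:var} and $D(\theta)\le C/\varepsilon$ give
\begin{equation}\label{eq:Xi}
\Xi\le\cE_B(Y)-MD(\theta)+C\varepsilon^2\big(\overline\cE(Y)+M\big).
\end{equation}

We next bound $\rho'$. If $Q_j\subset\Uin$, only bound electrons contribute to $\xi(Q_j)$, so $\bE\xi(Q_j)\le n_j/((1-\varepsilon^2)K)$. If $Q_j\subset\Ulay$, we use $|q|\le C\varepsilon^2$. In both cases $\bE\xi(Q_j)\le(1+C\varepsilon^2)\rho_j$. The density $\rho'$ vanishes outside $\Omega$. For $x\in\Omega$, the bound $|\nabla\theta|\le C\varepsilon^{-4}$ and \eqref{eq:class} give
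\[
\rho'(x)\le(1+C\varepsilon^2)\big(\theta*\rho(x)+Ch/\varepsilon\big)\le(1+C_0\varepsilon)\rho(x),
\]
where $C_0$ depends only on $a$.

\paragraph{Step 4: correction of the marginal.} Keep $n'=\lfloor n/(1+C_0\varepsilon)\rfloor$ of the points, chosen uniformly at random. Put $\alpha=n'/n$, or $\alpha=0$ if $n=0$. The points kept have density $\alpha\rho'\le\rho$. Add $M-n'$ independent points with law $(\rho-\alpha\rho')/(M-n')$, and order all $M$ points at random. Their law is $\pi_Y$, and it belongs to $\Pi(\mu;M)$.

Each pair of the old points is kept with probability at most $\alpha^2$. With $D(\cdot,\cdot)$ the bilinear form of $D$, it follows that
\[
\int c\,d\pi_Y\le\alpha^2\big(D(\rho')+\Xi\big)+2D(\alpha\rho',\rho-\alpha\rho')+D(\rho-\alpha\rho')=D(\rho)+\alpha^2\,\Xi .
\]
The Lieb--Oxford inequality \eqref{eq:LO}, applied to $\rho'$, gives $\Xi\ge-Cn$. Hence
\[
\alpha^2\Xi\le\Xi+C(n-n')\le\Xi+C\varepsilon M .
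\]
Together with \eqref{eq:Xi}, this proves \eqref{eq:round}. \qed

\subsection{Local comparison with an optimal plan: proof of \eqref{eq:local}}

From now on $R=B^{40}$ and $\ell=B^{37}$. Let $X^*$ be distributed according to a minimizer of \eqref{eq:OT}, and put $\nu^*=\nu_{X^*}$, $E^*=E_{\nu^*}$ and $e^*=\bE\|E^*\|^2$. The properties of $w$ and the bound $\rho\le1$ give $0\le D(\rho)-D(\theta*\rho)\le4\pi\varepsilon^2M$. By \eqref{eq:E} and \eqref{eq:LO},
\begin{equation}\label{eq:estar}
e^*\le I(\mu)-D(\rho)+MD(\theta)+4\pi\varepsilon^2M\le CM/\varepsilon .
\end{equation}
Call $U\in\cU(R)$ \emph{regular} if
\[
\frac1K\sum_k\|E_k\|^2_{U^+}\le B^2R^3,\qquad\frac1K\sum_k\|E_k\|^2_{\Sigma_U}\le B^2R^2,\qquad\bE\|E^*\|^2_{\Sigma_U}\le B^2R^2 .
\]
By the counting facts, at most $CB^{-2}(\overline\cE(Y)+e^*)$ cubes are not regular. Let $\cE_B(Y;U)\le BR^3$ be the contribution of the unit cubes of $U$ to $\cE_B(Y)$.

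\begin{lemma}\label{lem:compare}
If $U$ is regular and is not a defect, then
\[
\cE_B(Y;U)\le(1+C\varepsilon^2)\,\bE\|E^*\|_U^2+C\varepsilon^2R^3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: exceptional samples.} Call $k$ \emph{active} if $\|E_k\|_{\Sigma_U}\le B^{72}$, and let $\mathcal G$ be the event $\|E^*\|_{\Sigma_U}\le B^{72}$. Since $B^2R^2=B^{82}$, the proportion of inactive indices and the probability of $\mathcal G^c$ are both at most $B^{-62}$. Inactive particles will not be modified. By Lemma~\ref{lem:fields}(ii), an active particle has at most $2R^3$ electrons in $U$.

The density lost by excluding $\mathcal G^c$ is the deterministic measure $\lambda=\bE[\un_{\mathcal G^c}\,\nu^*\un_{\Uin}]$. By Lemma~\ref{lem:fields}(ii) and the Cauchy--Schwarz inequality, its mass satisfies
\[
|\lambda|\le C\,\bE\big[\un_{\mathcal G^c}(R^3+R\|E^*\|_{\Sigma_U})\big]\le CB^{58}.
\]

\emph{Step 2: the transplant.} Independently for each active $k$, draw $X^*$ conditionally on $\mathcal G$, and apply Lemma~\ref{lem:glue} with $\nu=\nu_k$ and $\nu'=\nu^*$. We get $q$ and $F$. Since $S=S_k\le3B^{72}$, we have $|q|\le C\varepsilon^{-3}B^{-2}$. Also $|\Ulay|\ge B^{117}$. Therefore
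\begin{equation}\label{eq:omega}
\omega:=\Big(\rho+q-\frac{|\lambda|}{|\Ulay|}\Big)\un_{\Ulay}+\lambda\ \ge\ \Big(1-\frac{a\eta}8\Big)\rho\un_{\Ulay}+\lambda .
\end{equation}
The mass of $\omega$ is the positive integer $b=\nu_k(U)-\nu^*(\Uin)\le CB^{117}$. Replace the electrons of $X^k$ in $U$ by the points of $X^*$ in $\Uin$, together with $b$ independent points $y_1,\dots,y_b$ of law $\omega/b$. This preserves the number of electrons in $U$. The new particle has the compatible field
\[
F_k=F+\int\Phi_x\,\Big(\sum_i\delta_{y_i}-\omega\Big)(dx)+\int\Phi_x\,\Big(\lambda-\frac{|\lambda|}{|\Ulay|}\un_{\Ulay}\Big)(dx),
\]
which equals $E_k$ outside $U^+$.

By Lemma~\ref{lem:fields}(iv), the second term has mean square norm at most $C\varepsilon^{-1}B^{117}$, and the third has norm at most $C\varepsilon^{-1/2}B^{58}$. Since $U$ is regular, the error in Lemma~\ref{lem:glue} satisfies
\[
\frac1K\sum_{k\text{ active}}\bE\big(\varepsilon^{-3}\sqrt\ell\,S_k\big)^2\le C\varepsilon^{-6}\ell B^2R^2=C\varepsilon^{-6}B^{119}.
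\]
As $R^3=B^{120}$, the triangle inequality gives
\begin{equation}\label{eq:competitor}
\Big(\frac1K\sum_{k\text{ active}}\bE\|F_k\|^2_{U^+}\Big)^{1/2}\le(1+\varepsilon^2)\big(\bE\|E^*\|_U^2\big)^{1/2}+C\varepsilon^2R^{3/2}.
\end{equation}
The factor $1+\varepsilon^2$ accounts for the conditioning on $\mathcal G$.

\emph{Step 3: the constraints.} We have $\bE[\nu^*\un_{\Uin}\mid\mathcal G]\ge\rho\un_{\Uin}-\lambda$. By \eqref{eq:omega}, the new electrons of each active particle have mean density at least $(1-a\eta/8)\rho\un_U$. Let $o_j'$ be the total number of new electrons in a cell $Q_j\subset U$. By \eqref{eq:nj},
\[
\bE o_j'\ge(1-a\eta/4)K\rho_j\ge n_j+a^2\eta h^3K/4 .
\]
By independence, the variance of $o_j'$ is at most $4KR^6$. By Chebyshev's inequality, the probability that $o'_j<n_j$ for at least one of the $R^3h^{-3}$ cells is at most
\[
CR^9h^{-9}\eta^{-2}K^{-1}\le\varepsilon^2 .
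\]
We can therefore fix a realization in which $o_j'\ge n_j$ for all these cells, and in which the nonnegative quantity $\sum_{k\text{ active}}\|F_k\|^2_{U^+}$ is at most $(1-\varepsilon^2)^{-1}$ times its mean.

The electrons of the inactive particles contribute some $m_j'\in[0,m_j]$ to the $j$-th moment. Move each new electron of $Q_j$ to a point of $Q_j$ at which $\phi_j=(m_j-m_j')/o_j'\in[0,1]$. We obtain $Y'\in\cM$. By Lemma~\ref{lem:fields}(iii) and \eqref{eq:competitor}, its active particles have compatible fields $F_k'$, equal to $E_k$ outside $U^+$, with
\[
\frac1K\sum_{k\text{ active}}\|F_k'\|^2_{U^+}\le(1+C\varepsilon^2)\,\bE\|E^*\|_U^2+C\varepsilon^2R^3 .
\]

\emph{Step 4: conclusion.} The cube $U$ satisfies (a) and is not a defect, so (b) fails. Since $\kappa=0$ on $U$, \eqref{eq:thomson} gives
\[
-1<V(Y')-V(Y)\le\sum_{k\text{ active}}\big(\|F'_k\|_{U^+}^2-\|E_k\|^2_{U^+}\big).
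\]
This bounds the contribution of the active particles to $\cE_B(Y;U)$. The inactive ones contribute at most $B^{-62}\cdot BR^3$.
\end{proof}

A unit lattice cube at distance more than $3R$ from $\Omega^c$ lies in exactly $R^3$ cubes of $\cU(R)$. By \eqref{eq:convex} and Lemma~\ref{lem:compare},
\begin{align*}
\cE_B(Y)&\le\frac{CBRM}L+\frac1{R^3}\sum_{U\in\cU(R)}\cE_B(Y;U)\\
&\le(1+C\varepsilon^2)e^*+C\varepsilon^2M+B\,\cN(Y)+CB^{-1}\big(\overline\cE(Y)+e^*\big).
\end{align*}
Inserting \eqref{eq:estar} gives \eqref{eq:local}. This completes the proof of Theorem~\ref{thm:static}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

We keep $R=B^{40}$. In this section $P$ denotes a power of $1/\varepsilon$ with a universal exponent, which may change from one occurrence to the next. Thus $K,R\le P$, and $\|\nabla^2\phi_j\|_\infty\le P$.

\subsection{Geometry of the constraints in a cube}

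We use the eigenvalue estimate of Li and Yau \cite{LY} and the Bishop--Gromov inequality \cite{Pet}, in the following form.

\begin{theorem}\label{thm:LY}
Consider a compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with diameter at most $\Delta$ and Ricci curvature at least $-(d-1)\kappa_0^2$, where $\kappa_0\ge0$. Its normalized volume satisfies the Poincar\'e inequality with constant $\Delta^2\exp(C_1d(1+\kappa_0\Delta))$, where $C_1$ is universal. Every ball of radius $s\le\Delta$ has normalized volume at least $(s/\Delta)^d\exp(-d\kappa_0\Delta)$.
\end{theorem}

For $U\in\cU(R)$, let $J_U=\{j:Q_j\subset U\}$. For $n\in\N$, define
\[
\cF=\cF(U,n)=\Big\{y\in\overline U^{\,n}:\sum_{i=1}^n\phi_j(y_i)=m_j\text{ for all }j\in J_U\Big\}.
\]
We equip $\cF$ with its intrinsic distance and its normalized surface measure $\sigma_\cF$.

\begin{lemma}\label{lem:geom}
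Assume that $\sum_{j\in J_U}n_j<n\le2KR^3$. Then $\cF$ is connected and has diameter at most $P$. The measure $\sigma_\cF$ satisfies the Poincar\'e inequality with constant $e^P$, and it gives mass at least $s^Pe^{-P}$ to every ball of radius $s\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: connectedness.} Let $Z$ be the set of points of $\overline U$ at which all the $\phi_j$ vanish. Any two points of $Z$ are joined in $Z$ by a path of length at most $CR$: move radially to the boundary of the cell, and then along the faces of the cells. The following two kinds of moves preserve the constraints.
\begin{itemize}
\item One electron moves inside $Z$, or inside a level set $\{\phi_j=t\}$ with $0<t\le1$. Such a level set is an $\ell^p$ sphere or ball, of intrinsic diameter at most $Ch$.
\item Several electrons in the shell $\{(1-\eta)s_j\le|x-z_j|_p\le s_j\}$ move along their rays from $z_j$. Their values of $\phi_j$ are interpolated linearly to any other values in $[0,1]$ with the same sum. This is possible because $f$ is a homeomorphism from $[1-\eta,1]$ to $[0,1]$. Each electron moves monotonically, over a distance at most $h$.
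\end{itemize}
Call an arrangement \emph{standard} if each cell has $n_j-1$ electrons at $z_j$ and one at a fixed point of $\{\phi_j=\frac12\}$, while all other electrons are at a fixed corner of $\overline U$.

In any $y\in\cF$, at least $n_j$ electrons satisfy $\phi_j>0$. Bring them into the shell by moves of the first kind, and give them the values $1,\dots,1,\frac12,0,\dots,0$ by a move of the second kind. Further moves of the first kind lead to a standard arrangement. The total length is at most $CnR$.

Standard arrangements differ only by a permutation of the electrons. By the assumption on $n$, at least one electron is at the corner. It can be exchanged with any electron of any cell along a path of length at most $CR$: bring both into the shell, swap their values, and move them to their final positions. Every permutation is a product of at most $3n$ transpositions involving one given position. Hence $\cF$ is connected, with diameter at most $CnR$.

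\emph{Step 2: removal of the boundary.} Identify $\overline U$ with $[0,R]^3$. Let $\mathsf p$ be the map that folds the torus $(\R/2R\Z)^3$ onto $\overline U$ by reflections. The functions $\phi_j\circ\mathsf p$ are smooth, since the $\phi_j$ vanish near $\partial U$. By the argument for \eqref{eq:nondeg}, the preimage $\widetilde\cF$ of $\cF$ is a smooth compact submanifold without boundary of a flat torus, of dimension at most $3n$.

It is the union of $2^{3n}$ reflected copies of $\cF$. Two copies that differ by the reflection of one coordinate intersect, because any given electron can be placed at a corner of $\overline U$. So $\widetilde\cF$ is connected, with diameter at most $Cn^2R\le P$.

Denote its constraint functions again by $\Gamma_j$. Their gradients are orthogonal, so its second fundamental form at a unit tangent vector $v$ is
\[
-\sum_{j\in J_U}\nabla^2\Gamma_j(v,v)\,\frac{\nabla\Gamma_j}{|\nabla\Gamma_j|^2}.
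\]
By \eqref{eq:nondeg}, this has norm at most $2\sqrt n\max_j\|\nabla^2\phi_j\|_\infty\le P$. By the Gauss equation, the Ricci curvature is at least $-P$. Theorem~\ref{thm:LY} gives the claimed estimates on $\widetilde\cF$. They pass to $\cF$, because the folding map is an isometry on each copy and preserves normalized volume.
\end{proof}

\subsection{Defects and dissipation}

For a smooth function $g$ on $\cM$, let $\nabla_Ug$ be the part of $\nabla_\cM g$ that corresponds to the electrons lying in $U$. Each electron lies in at most $R^3$ cubes, so
\begin{equation}\label{eq:overlap}
\sum_{U\in\cU(R)}|\nabla_Ug|^2\le R^3|\nabla_\cM g|^2 .
\end{equation}

\begin{lemma}\label{lem:defect}
If $\gamma$ is large enough and $T\le\varepsilon^\gamma$, then every smooth $g$ satisfies
\[
\int\cN g^2\,dG\le e^{-1/(4T)}|\Omega|\int g^2\,dG+e^{P/T}\int|\nabla_\cM g|^2\,dG,
\]
where the exponent of $P$ does not depend on $\gamma$.
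\end{lemma}

\begin{proof}
Fix $U\in\cU(R)$, and let $\mathcal D_U$ be the set of configurations for which $U$ is a defect. For $\sigma$-almost every configuration, no electron lies on $\partial U$. Condition on the set of labels of the electrons in $U$, of cardinality $n$, and on the positions of all the other electrons. The constraints indexed by $J_U$ involve only the electrons in $U$, and the other constraints do not involve them. Thus $\cM$ is locally a Riemannian product. The conditional law under $G$ is $G_\cF\propto e^{-V/T}\sigma_\cF$ on $\cF=\cF(U,n)$, and $\nabla_Ug$ is the gradient of $g$ along $\cF$.

We only need to consider the case in which $\cF$ contains a point $Y$ of $\mathcal D_U$. Condition (a) and Lemma~\ref{lem:fields}(ii) then give
\[
|n-K\rho(U)|\le CKR\,(R+BR^{3/2})\le CB^{-19}KR^3 .
\]
By \eqref{eq:nj} and $\rho(U)\ge aR^3$, the assumption of Lemma~\ref{lem:geom} holds.

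For an electron in $\overline U$ we have $\nabla_{x^k_m}V=-4\pi(\theta*E_k)(x_m^k)$, of length at most $C\varepsilon^{-3/2}\|E_k\|_{U^+}$. At $Y$, condition (a) gives $\|E_k\|_{U^+}\le P$ for every $k$. Moving $n$ electrons changes $E_k$ by at most $2nD(\theta)^{1/2}\le P$ in norm. Hence $V$ is $P$-Lipschitz on all of $\cF$, and its oscillation on $\cF$ is at most $P$.

This has two consequences. First, comparison with $\sigma_\cF$ shows that $G_\cF$ satisfies the Poincar\'e inequality with constant $e^{P/T}$. Second, $V\le\min_\cF V+\frac12$ on a ball of radius $1/P$, which has $\sigma_\cF$-measure at least $e^{-P}$. By (b), we have $V\ge\min_\cF V+1$ on $\mathcal D_U$. So, for $\gamma$ large enough,
\[
G_\cF(\mathcal D_U)\le e^{P-1/(2T)}\le\tfrac12e^{-1/(4T)} .
\]
Let $\bar g=\int g\,dG_\cF$. From $g^2\le2\bar g^2+2(g-\bar g)^2$ we obtain
\[
\int_{\mathcal D_U}g^2\,dG_\cF\le e^{-1/(4T)}\int g^2\,dG_\cF+e^{P/T}\int|\nabla_Ug|^2\,dG_\cF .
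\]
It remains to integrate over the conditioning, to sum over $U$, and to use \eqref{eq:overlap}.
\end{proof}

\subsection{Energy and entropy of the initial law}

Let $\bar\sigma=Z_0^{-1}\exp(-\sum_{k,m}\kappa(x^k_m))\,\sigma$, where $Z_0$ is the normalizing constant.

\begin{lemma}\label{lem:init}
We have $\bE V(Y_0)\le CKM/\varepsilon$. The law of $Y_0$ has a density with respect to $\bar\sigma$ that is bounded by $(C\eta^{-1}h^{-6})^{KM}$.
\end{lemma}

\begin{proof}
Put $n=KM$. The laws of the $n$ points drawn in the first step of Section~\ref{sec:init} add up to $K\rho$. After the second step, each particle is a uniformly chosen set of $M$ of these points. Its one-body density is therefore $\rho$, and its density of ordered pairs is at most
\[
\frac{M(M-1)}{n(n-1)}\,K^2\,\rho\otimes\rho\le\rho\otimes\rho .
\]
Since $w\ge0$, \eqref{eq:E} gives $\bE\,\cE(X^k)\le MD(\theta)$ at this stage. The third step moves electrons within their cells, on which $\kappa=0$. Lemma~\ref{lem:fields}(iii) with $A=\Omega$, together with \eqref{eq:convex} and \eqref{eq:thomson}, gives the first claim.

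We next show that the area of $\cS_j(o)$ satisfies
\begin{equation}\label{eq:area}
(\eta h^3)^o\le\mathrm{area}\,\cS_j(o)\le1,
\end{equation}
where the lower bound requires $o\ge n_j$ if $j\in J$. This is clear for $j\notin J$, so let $j\in J$. For the lower bound, consider the product set in which $n_j-1$ electrons are in $\{\phi_j=1\}$, one is on the surface $\{\phi_j=\frac12\}$, and the others are in $Q_j\cap\{\phi_j=0\}$. Each factor has measure at least $\eta h^3$. For the upper bound, a line parallel to a coordinate axis meets the hypersurface $\cS_j(o)$ transversally at most twice. Projecting along the $3o$ axes bounds the area by $6o\,h^{3o-1}\le1$.

Once each electron is assigned to a cell, the corresponding part of $\cM$ is the product of the sets $\cS_j(o_j)$. Since $\kappa\ge\dist(\cdot,\Omega)-2$, \eqref{eq:area} and \eqref{eq:convex} give
\[
Z_0\le\Big(\sum_{j\in\Z^3}\sup_{Q_j}e^{-\kappa}\Big)^n\le(Ch^{-3}M)^n .
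\]
Given the occupation numbers $(o_j)$, the law of $Y_0$ is the normalized restriction of $\sigma$ to the configurations having these occupation numbers. Since $o_j\le K$, this set has area at least
\[
\frac{n!}{\prod_jo_j!}\,(\eta h^3)^n\ge\Big(\frac n{eK}\Big)^n(\eta h^3)^n=(M\eta h^3/e)^n .
\]
On this set $\kappa$ vanishes at every electron. The ratio of the last two bounds gives the second claim.
\end{proof}

\subsection{Conclusion}

Let $\mathbb P_s$ be the law of $Y_s$, let $u_s=d\mathbb P_s/dG$, and let $H$ denote relative entropy. The density $u_0$ is bounded. For $s>0$, the density $u_s$ is smooth and bounded, and it is either positive or identically zero on each component of $\cM$. The entropy dissipation identity for reversible diffusions \cite[Section 5.2]{BGL} reads
\begin{equation}\label{eq:dissip}
H(\mathbb P_t\,|\,G)+4T\int_0^t\!\!\int|\nabla_\cM\sqrt{u_s}|^2\,dG\,ds=H(\mathbb P_0\,|\,G).
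\end{equation}

Put $\widetilde V=V-T\sum_{k,m}\kappa(x_m^k)$. Since $T\le1$, we have $V\ge\widetilde V\ge K\overline\cE\ge0$. Moreover $G=Z_1^{-1}e^{-\widetilde V/T}\bar\sigma$ with $Z_1\le1$, so that
\[
T\,H(\mathbb P_s\,|\,G)=T\,H(\mathbb P_s\,|\,\bar\sigma)+\bE\widetilde V(Y_s)+T\log Z_1 .
\]
By Lemma~\ref{lem:init}, $T\,H(\mathbb P_0\,|\,\bar\sigma)\le KM$ for $T\le\varepsilon^\gamma$. The entropy $H(\mathbb P_s\,|\,G)$ does not increase, and $H(\mathbb P_s\,|\,\bar\sigma)\ge0$. It follows that
\begin{equation}\label{eq:apriori}
H(\mathbb P_0\,|\,G)\le\frac{CKM}{\varepsilon T},\qquad\sup_{s\ge0}\bE\,\overline\cE(Y_s)\le\frac{CM}\varepsilon .
\end{equation}

Apply Lemma~\ref{lem:defect} to $g=\sqrt{u_s}$ and average over $s\in[0,t]$. By \eqref{eq:dissip} and \eqref{eq:apriori},
\[
\bE\,\cN(Y_\tau)\le CM\Big(e^{-1/(4T)}+\frac{Ke^{P/T}}{\varepsilon T^2\,t}\Big).
\]
The expression in brackets does not depend on $M$. If the universal constant $\gamma$ is large enough, then $T\le\varepsilon^\gamma$ and $t\ge\exp(\varepsilon^{-\gamma}/T)$ imply
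\[
B\,\bE\,\cN(Y_\tau)\le\varepsilon M .
\]
By Theorem~\ref{thm:static}, both $\int c\,d\pi_Y-I(\mu)$ and $|\widehat I(Y)-I(\mu)|$ are at most
\[
C\varepsilon M+C\varepsilon^2\,\overline\cE(Y)+B\,\cN(Y).
\]
Taking $Y=Y_\tau$, taking expectations and using \eqref{eq:apriori} completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
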